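\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPbar}{\overline{\cP}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\tM}{\tilde{M}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of Nagaoka's characterization of\\
models equivalent to probability simplexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagaoka proved that a model of strictly positive distributions on a finite set is statistically equivalent to an open probability simplex if and only if it is a maximal $\alpha$-family for two values of $\alpha$, and that it is then one for every $\alpha$. We give a short, self-contained proof which treats all pairs of values at once. One probability is written in two ways as a function of the independent ones, and a single differentiation shows that it is proportional to one of them. Neither affine connections nor algebras of functions are needed.
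\end{abstract}

\section{An introductory example}

Let $M$ be a curve of strictly positive distributions on $\{0,1,2\}$ which can be defined by either of the equations
\begin{align*}
p(2) &= a_0\,p(0)+a_1\,p(1),\\
\log p(2) &= b+b_0\log p(0)+b_1\log p(1),
\end{align*}
where $b_0+b_1=1$. The first makes $M$ a mixture family and the second makes it an exponential family. Rescaling $p$ preserves both equations, so we obtain two formulas for one function of $u_0,u_1>0$:
\[
f(u_0,u_1)=a_0u_0+a_1u_1=e^{b}\,u_0^{b_0}u_1^{b_1}.
\]
One of $a_0,a_1$ is nonzero, say $a_1$. Differentiation gives
\[
\frac{\partial f}{\partial u_1}=a_1=b_1\,\frac{f}{u_1},
\]
so $f/u_1$ is a constant $c$. Thus $M$ is defined by $p(2)=c\,p(1)$, and consists of the distributions
\[
\lambda\,(1,0,0)+(1-\lambda)\Bigl(0,\frac{1}{1+c},\frac{c}{1+c}\Bigr),
\quad 0<\lambda<1 .
\]
Merging the outcomes $1$ and $2$ turns $M$ into the simplex of all $(\lambda,1-\lambda)$, and splitting them at random in the ratio $1:c$ restores $M$.

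We shall see that the same computation settles the general case.

\section{Statement of the theorem}

For a nonempty finite set $\cX$, write $\cPbar(\cX)$ for the set of probability distributions on $\cX$ and $\cP(\cX)$ for the subset of strictly positive ones. The open simplex of dimension $d$ is $\cP_d:=\cP(\{0,\ldots,d\})$.

A \emph{Markov map} $\Gamma:\cPbar(\cX)\to\cPbar(\cY)$ is a map of the form
\[
\Gamma(p)(y)=\sum_x W(y|x)\,p(x),
\]
where $W$ is a channel, that is, $W(\,\cdot\,|x)\in\cPbar(\cY)$ for each $x$. Models $M\subset\cP(\cX)$ and $N\subset\cP(\cY)$ are \emph{statistically equivalent}, written $M\simeq N$, if two Markov maps, one in each direction, restrict to mutually inverse bijections between them.

The definition of an $\alpha$-family is recalled in Section~\ref{sec:alpha}. As in \cite{Nagaoka}, it includes maximality, and the cases $\alpha=1$ and $\alpha=-1$ are the exponential and the mixture families.

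\begin{theorem}[Nagaoka \cite{Nagaoka}]\label{thm}
Let $M$ be a nonempty smooth submanifold of $\cP(\cX)$ of dimension $d$. Each of the following conditions implies the others.
\begin{itemize}
\item[(i)] $M\simeq\cP_d$.
\item[(ii)] $M$ is both an exponential and a mixture family.
\item[(iii)] $M$ is an $\alpha$-family for two distinct real values of $\alpha$.
\item[(iv)] $M$ is an $\alpha$-family for every real $\alpha$.
\end{itemize}
\end{theorem}

Taking $\alpha=\pm1$ gives (iv) $\Rightarrow$ (ii) $\Rightarrow$ (iii). We close the cycle by proving (i) $\Rightarrow$ (iv) and (iii) $\Rightarrow$ (i). The simplification lies in the latter, in Section~\ref{sec:main}. The sections before it contain known, easy facts, with proofs, so that no step rests on a cited result.

\section{Condition {\rm (i)} as a system of equations}

Let $\bR^+:=(0,\infty)$. The \emph{denormalization} of $M$ is the cone
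\[
\tM:=\{\tau p \mid p\in M,\ \tau\in\bR^+\}\subset(\bR^+)^{\cX}.
\]
It determines $M$, since $M=\tM\cap\cP(\cX)$. We consider systems of equations in $\mu\in(\bR^+)^{\cX}$ of the form
\begin{equation}\label{system}
\mu(x)=c_x\,\mu(\pi(x))\qquad(x\in\cX\setminus I),
\end{equation}
where $I\subset\cX$, $\pi(x)\in I$ and $c_x>0$.

The next lemma restates \v{C}encov's description of congruent embeddings (\cite[Lemma~9.5]{Chentsov}; see \cite[Section~III]{Nagaoka}).

\begin{lemma}\label{lem}
Condition (i) holds if and only if $\tM$ is the set of all positive solutions of a system \eqref{system}.
\end{lemma}

\begin{proof}
Suppose that $\tM$ is such a set. Put $\pi(i)=i$ and $c_i=1$ for $i\in I$. Let $q_i$ be the distribution which is supported on $A_i:=\pi^{-1}(i)$ and is proportional there to $x\mapsto c_x$. The positive solutions of \eqref{system} are the sums $\sum_i\lambda_iq_i$ with all $\lambda_i>0$. Hence the Markov map $\Delta(\lambda)=\sum_i\lambda_iq_i$ sends $\cP(I)$ onto $M$, and the Markov map $\Gamma(p)(i)=\sum_{x\in A_i}p(x)$ is a left inverse of it. So $M\simeq\cP(I)$, and $|I|=d+1$ because $\Delta$ is affine and injective.

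Conversely, let Markov maps $\Delta$ and $\Gamma$ restrict to inverse bijections $\cP_d\to M$ and $M\to\cP_d$. Write $\Delta(\lambda)=\sum_i\lambda_iq_i$ with $q_i\in\cPbar(\cX)$, and let $W$ be the channel of $\Gamma$. By continuity $\Gamma\circ\Delta$ fixes the vertices of the closed simplex, so $\sum_xW(i|x)q_i(x)=1$ for each $i$. Thus $W(i|x)=1$ on the support $A_i$ of $q_i$, and the sets $A_i$ are therefore disjoint. They cover $\cX$, as the members of $M$ are strictly positive. Pick $x_i\in A_i$, let $I=\{x_0,\ldots,x_d\}$, and put $\pi(x)=x_i$ and $c_x=q_i(x)/q_i(x_i)$ for $x\in A_i$. The positive solutions of \eqref{system} are again the sums $\sum_i\lambda_iq_i$ with all $\lambda_i>0$, and these form $\tM$.
\end{proof}

\section{$\alpha$-families}\label{sec:alpha}

For $\alpha\in\bR$ and $u>0$, put
\[
L^{(\alpha)}(u)=
\begin{cases}
\frac{2}{1-\alpha}\,u^{\frac{1-\alpha}{2}} & (\alpha\neq1),\\[1mm]
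\log u & (\alpha=1).
\end{cases}
\]
This is a diffeomorphism of $\bR^+$ onto an open interval, and in both cases
\begin{equation}\label{deriv}
\frac{d}{du}L^{(\alpha)}(u)=u^{-\frac{1+\alpha}{2}}.
\end{equation}
We apply $L^{(\alpha)}$ to positive functions pointwise. The model $M$ is an \emph{$\alpha$-family} if
\begin{equation}\label{family}
\tM=\bigl\{\mu\in(\bR^+)^{\cX}\bigm| L^{(\alpha)}(\mu)\in Z_\alpha\bigr\}
\end{equation}
for some affine subspace $Z_\alpha$ of $\bR^{\cX}$. In that case $L^{(\alpha)}(\tM)$ is a nonempty open subset of $Z_\alpha$.

This is the definition used in \cite[Section~IV]{Nagaoka}, including its maximality convention.\footnote{The factor $2/(1-\alpha)$ is omitted in \cite{Nagaoka}. It only rescales $Z_\alpha$.} For $\alpha=-1$ it says that $M$ is cut out of $\cP(\cX)$ by affine equations, so that $M$ is a mixture family. For $\alpha=1$ it says that $M$ consists of the normalizations of the functions $e^z$, with $z$ ranging over an affine subspace, so that $M$ is an exponential family.

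\section{Proof of {\rm (i)} $\Rightarrow$ {\rm (iv)}}\label{sec:easy}

Take any system \eqref{system} and any $\alpha\in\bR$. In the variable $z=L^{(\alpha)}(\mu)$, the equation for $x\in\cX\setminus I$ becomes
\[
z(x)=
\begin{cases}
c_x^{\frac{1-\alpha}{2}}\,z(\pi(x)) & (\alpha\neq1),\\[1mm]
\log c_x+z(\pi(x)) & (\alpha=1).
\end{cases}
\]
These equations define an affine subspace $E_\alpha$ of $\bR^{\cX}$. Its dimension is $|I|$, since the values of $z$ on $I$ are free and determine the rest. For positive $\mu$ we thus have
\begin{equation}\label{flat}
\mu\text{ solves \eqref{system}}\iff L^{(\alpha)}(\mu)\in E_\alpha .
\end{equation}
If (i) holds, Lemma~\ref{lem} and \eqref{flat} give \eqref{family} with $Z_\alpha=E_\alpha$ for every $\alpha$. \hfill$\square$

\section{Proof of {\rm (iii)} $\Rightarrow$ {\rm (i)}}\label{sec:main}

Let $M$ be an $\alpha$-family and a $\beta$-family, with $\alpha\neq\beta$. Choose a minimal set $I\subset\cX$ such that the members of $\tM$ are determined by their values on $I$.

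\smallskip
\noindent\emph{The values on $I$ are coordinates.}
Let $\gamma\in\{\alpha,\beta\}$. Restriction to a given subset of $\cX$ is injective on $\tM$ exactly when it is injective on $Z_\gamma$. Indeed, $L^{(\gamma)}$ acts injectively on each value, and an affine map which is injective on a nonempty open set is injective. So the restriction map $Z_\gamma\to\bR^I$ is injective. It is also onto: otherwise its image would lie in a hyperplane, one of the values on $I$ would be determined by the others, and $I$ would not be minimal.

Hence $\dim Z_\gamma=|I|$, and on $Z_\gamma$ each $z(x)$ is an affine function of $z|_I$. Moreover, as $\mu$ ranges over $\tM$, the vector $u:=\mu|_I$ ranges over an open set $U\subset(\bR^+)^I$.

\smallskip
\noindent\emph{Every other value is proportional to a coordinate.}
Fix $x\in\cX\setminus I$ and write $\mu(x)=f(u)$ for $\mu\in\tM$. By the above, there are constants such that, on $U$,
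\begin{equation}\label{two}
\begin{aligned}
L^{(\alpha)}(f(u))&=a+\sum_{i\in I}a_i\,L^{(\alpha)}(u_i),\\
L^{(\beta)}(f(u))&=b+\sum_{i\in I}b_i\,L^{(\beta)}(u_i).
\end{aligned}
\end{equation}
In particular $f$ is smooth. Since $\tM$ is a cone, $f$ is not constant, so $a_i\neq0$ for some $i$. Differentiating \eqref{two} with respect to this $u_i$ and using \eqref{deriv}, we get
\begin{equation}\label{key}
\frac{\partial f}{\partial u_i}
=a_i\Bigl(\frac{f}{u_i}\Bigr)^{\frac{1+\alpha}{2}}
=b_i\Bigl(\frac{f}{u_i}\Bigr)^{\frac{1+\beta}{2}}.
\end{equation}
Thus $(f/u_i)^{(\alpha-\beta)/2}=b_i/a_i$ throughout $U$. As $\alpha\neq\beta$, the ratio $f/u_i$ is a positive constant $c_x$. Put $\pi(x)=i$. Doing this for each $x\in\cX\setminus I$, we obtain a system \eqref{system} which every $\mu\in\tM$ satisfies.

\smallskip
\noindent\emph{There are no further positive solutions.}
By \eqref{flat}, the affine space $E_\alpha$ of this system contains the nonempty open subset $L^{(\alpha)}(\tM)$ of $Z_\alpha$, and hence all of $Z_\alpha$. Both spaces have dimension $|I|$, so they are equal. By \eqref{family} and \eqref{flat}, $\tM$ is the set of all positive solutions of \eqref{system}, and Lemma~\ref{lem} gives (i). \hfill$\square$

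\medskip
\begin{remark}
In \cite{Nagaoka} this implication takes three stages. First, (iii) is reduced to (ii) by means of the $\alpha$-connections and the theorem that $\alpha$-families are the $\alpha$-autoparallel submanifolds \cite[Section~2.6]{AN}. Next, two differentiations show that the direction space of $Z_1$ is an algebra. Finally, the unital subalgebras of $\bR^{\cX}$ are classified by polynomial interpolation and an argument on algebras of sets. The proof above uses none of these three results. What it shares with \cite{Nagaoka} is the idea of comparing the differentials of two affine descriptions of $\tM$, which opens the proof of Lemma~1 there for the pair $(1,-1)$. In the coordinates $u$ that comparison is \eqref{key}, and it already yields the partition.
\end{remark}

\begin{remark}
The pair $(1,-1)$ has also been studied elsewhere. Mat\'u\v{s} and Ay \cite{MA} had earlier related convex exponential families to partitions; see the account in \cite[Section~3]{Rauh}. Ohara and Ishi \cite{OI} characterize the doubly autoparallel submanifolds of the simplex. They obtain a subalgebra from a second derivative and classify the subalgebras with Vandermonde determinants.

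Ueno \cite[Proposition~4.2]{Ueno} classifies the doubly autoparallel submanifolds of the positive orthant, and his Theorem~4.6 describes a wider class of models by equations of the form \eqref{system} together with equations $p(x)=\text{const}$. The normal form \eqref{system} is therefore not new. Our comparison with \cite{Ueno} concerns its statements and framework only, and we claim no priority for the use of such coordinates for the pair $(1,-1)$.

Both \cite[Proposition~1]{OI} and \cite[Remark~3.9]{Ueno} reach other pairs $(\alpha,\beta)$ through the $\alpha$-connections. To obtain Theorem~\ref{thm} in that way, one still needs the theorem relating $\alpha$-families to autoparallelity.
\end{remark}

\section{Conclusion}

We have proved all of Theorem~\ref{thm} from linear algebra and the chain rule. Two properties of the functions $L^{(\alpha)}$ account for the result. Each of them turns a proportionality between two probabilities into an affine equation, which gives (i) $\Rightarrow$ (iv). The derivatives of any two of them are distinct powers, which gives (iii) $\Rightarrow$ (i) through the identity \eqref{key}.

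\begin{thebibliography}{9}
\bibitem{Nagaoka}
H. Nagaoka, ``Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes,'' arXiv:1701.07736, 2017.
\bibitem{Chentsov}
N. N. \v{C}encov, \emph{Statistical Decision Rules and Optimal Inference}, AMS, 1982.
\bibitem{AN}
S. Amari and H. Nagaoka, \emph{Methods of Information Geometry}, AMS and Oxford University Press, 2000.
\bibitem{MA}
F. Mat\'u\v{s} and N. Ay, ``On maximization of the information divergence from an exponential family,'' \emph{Proc. WUPES'03}, 199--204.
\bibitem{Rauh}
J. Rauh, ``Optimally approximating exponential families,'' \emph{Kybernetika}, 49, 199--215, 2013.
\bibitem{OI}
A. Ohara and H. Ishi, ``Doubly autoparallel structure on the probability simplex,'' arXiv:1711.11456, 2017.
\bibitem{Ueno}
R. Ueno, ``Doubly totally-umbilical statistical submanifolds in the probability simplex,'' arXiv:2606.06395, 2026.
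\end{thebibliography}

\end{document}
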